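\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{How Many Heads Does Attention Need without Orthogonal Symmetry? A Sharp Bound at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma and Ying showed that a sequence-to-sequence function that is orthogonal equivariant in the embedding space is a single attention head with general weights, plus a term built from ``knowledge'' vectors. We determine what is left of this representation when the symmetry is weakened. Our main result applies to every $1$-Lipschitz target on Gaussian inputs. A network with $L$ layers and $p$ input-dependent attention weights improves on the mean squared error of the best affine map by at most $Cp\log(L+1)$, where $C$ is an absolute constant. The weights may be arbitrary functions of the input, of any size and precision. A construction based on coin weighing attains the bound up to a constant factor. As a consequence, the orthogonal group cannot be replaced by the group of permutations of the embedding coordinates, even approximately. For sequences of fixed length in $\RR^d$, the number of heads and knowledge vectors needed to approximate the entrywise ReLU is $\Theta(d)$ with one layer and $\Theta(d/\log d)$ with unlimited depth. The same orders suffice for bounded functions with no symmetry.
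\end{abstract}

\section{Introduction}

Symmetry offers one explanation for the form of self-attention~\cite{vaswani}. Let $X\in\RR^{d\times n}$ be a sequence of $n$ tokens, and let the columns of $Z\in\RR^{d\times k}$ be fixed ``knowledge'' vectors. Ma and Ying~\cite{maying} proved that if $f(QX,QZ)=Qf(X,Z)$ for all orthogonal $Q$, then
\begin{equation}\label{eq:my}
f(X,Z)=Xg_1+Zg_2,
\end{equation}
where the matrices $g_1,g_2$ depend on the inner products among the columns of $X$ and $Z$. For an output of length $n$, all the nonlinearity is carried by $n(n+k)$ scalar weights, however large $d$ is. They then enlarged this form with value matrices, several heads and several layers.

The symmetry that motivates their work is weaker than the one they assume. Reordering a dictionary only permutes the coordinates of the embedding space. It is therefore natural to ask whether~\eqref{eq:my} extends to permutation equivariant functions, perhaps with a few more heads, a few more layers and a small error. Such an extension is hard to rule out, because the weights are unrestricted. One real weight can encode the whole input, and large weights in different heads can cancel to leave a small output that is highly nonlinear.

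In this paper we find how much such a weight is worth. Let $f$ be $1$-Lipschitz, let $X$ be standard Gaussian, and let $\cN(f)$ be the mean squared error of the best affine approximation of $f$. We show that every attention network $F$ with $L$ layers and $p$ input-dependent weights satisfies
\begin{equation*}
\EE\|f(X)-F(X)\|_F^2\ \ge\ \cN(f)-Cp\log(L+1).
\end{equation*}
The constant $C$ does not depend on $d$, on $n$, on the hidden dimensions or on any norm. Thus a real weight does no more than $O(\log(L+1))$ bits would do. We also construct networks in which every weight does deliver this many bits, so the inequality is sharp.

This answers the question about permutations. The entrywise ReLU is $1$-Lipschitz and permutation equivariant, and $\cN(f)$ is a constant multiple of $nd$. For fixed $n$ and fixed relative error, the total number of heads and knowledge vectors it needs with at most $L\le d$ layers is
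\begin{equation*}
\Theta\Big(\frac{d}{\log(L+1)}\Big).
\end{equation*}
The upper bound holds for all functions with bounded entries. So permutation equivariance saves at most a constant factor, whereas orthogonal equivariance removes the dependence on $d$.

\section{Background and related work}

\subsection{Symmetries and lower bounds for attention}
The representation~\eqref{eq:my} rests on classical invariant theory, and its version without knowledge appears in~\cite{villar}. Equivariance constraints on multihead attention are studied in~\cite{ong}. Lower bounds for Transformers often use communication complexity and therefore assume limited precision~\cite{sanford,chen}. Bounds for one layer that use the specific form of softmax attention are given in~\cite{kozachinskiy,rajaraman}, and these allow unlimited precision. The closest model to ours is the generalized attention of Amsel, Yehudai and Bruna~\cite{amsel}, in which the weights are arbitrary functions. Their lower bounds concern one layer whose heads see the attended tokens through low-rank keys. In the other direction, Huben and Morris~\cite{huben} simulate a feed-forward layer with one head per neuron.

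To our knowledge, no earlier bound covers arbitrary depth together with unrestricted weights that see the whole input. The works above treat other targets, often on long sequences, and our result does not imply theirs.

The proof borrows several ideas. We decouple quadratic forms with the Maurey--Pisier inequality~\cite{pisier}, close the estimate by a self-bounding step as in~\cite{kmr}, and localize as in~\cite{bbm}. We also use the fact that ridge regression can be sketched to its effective dimension~\cite{acw}, and the rank bound for matrices close to the identity~\cite{alon}. General covering estimates for algebraic sets~\cite{yomdin,zhang} involve the ambient dimension, which would hide the difference between shallow and deep networks. Our main technical step is a covering estimate free of that dimension (Lemma~\ref{lem:entropy}). The construction uses the coin-weighing matrices of Lindstr\"om~\cite{lindstrom} and Cantor and Mills~\cite{cantor}, in the Fourier form of Bshouty~\cite{bshouty}.

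\subsection{Attention with general weights}
The following model contains~\eqref{eq:my} and the multihead and stacked forms of~\cite[Section 5]{maying}.

\begin{definition}\label{def:net}
An \emph{attention network} with $L$ layers, and with $m$ heads and $k$ knowledge vectors per layer, is a map $F(X)=h^{(L)}$, where $h^{(0)}=X\in\RR^{d\times n}$ and
\begin{equation}\label{eq:net}
h^{(l)}=\sum_{i=1}^m W_i^{(l)}h^{(l-1)}g_i^{(l)}(X)+Z^{(l)}g_0^{(l)}(X),\qquad 1\le l\le L.
\end{equation}
The matrices $W_i^{(l)}\in\RR^{d_l\times d_{l-1}}$ and $Z^{(l)}\in\RR^{d_l\times k}$ are fixed, with $d_0=d_L=d$. The functions $g_i^{(l)}(X)\in\RR^{n\times n}$ and $g_0^{(l)}(X)\in\RR^{k\times n}$ are measurable and otherwise arbitrary. Their entries are the \emph{weights}. A weight is \emph{adaptive} if it is not a constant function of $X$. The \emph{size} of the network is $L(m+k)$.
\end{definition}

We write $p$ for the number of adaptive weights, so that
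\begin{equation}\label{eq:count}
p\le Ln(mn+k).
\end{equation}

\begin{remark}
A residual connection is a head with $W=I$ and $g=I$. A bias or a position encoding is a knowledge term with constant weights. None of these contributes to $p$.
\end{remark}

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Sequences are identified with vectors in $\RR^{nd}$, so Lipschitz constants refer to the Frobenius norm. Logarithms are natural.

\section{A lower bound for Lipschitz targets}

We first prove a statement about families of affine maps. The bound for attention follows from it in a few lines.

\subsection{Polynomial families of affine maps}

\begin{assumption}\label{as:input}
The input $x\in\RR^N$ has mean zero and identity covariance, and it is the image of a standard Gaussian vector under a $K$-Lipschitz map.
\end{assumption}

The standard Gaussian satisfies this with $K=1$. The uniform distribution on $[-\sqrt3,\sqrt3]^N$ satisfies it with an absolute constant $K$.

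\begin{definition}
The \emph{nonlinear energy} of a Lipschitz function $f:\RR^N\to\RR^D$ is
\[
\cN(f)=\min_{W,b}\ \EE|f(x)-Wx-b|^2 .
\]
\end{definition}

Suppose now that the affine map may be chosen from a given family after $x$ and $f(x)$ have been seen. The next proposition bounds what can be gained in this way.

\begin{proposition}\label{prop:main}
Let $x$ satisfy Assumption~\ref{as:input}, and let $f:\RR^N\to\RR^D$ be $1$-Lipschitz. Let $W:\RR^p\to\RR^{D\times N}$ and $b:\RR^p\to\RR^D$ be polynomial maps of degree at most $L$, where $L\ge1$. Then
\begin{equation*}
\EE\inf_{\theta\in\RR^p}|f(x)-W(\theta)x-b(\theta)|^2\ \ge\ \cN(f)-C_K\,p\log(L+1),
\end{equation*}
where $C_K$ depends only on $K$.
\end{proposition}

The proof is in Appendix~\ref{app:main}. It replaces the residual by the distance from $(x,f(x))$ to the graph of the affine map. The square of this distance is a bounded quadratic form, however large $W(\theta)$ is. On average, moving away from the best affine map then incurs a penalty proportional to an effective rank $r$. Among maps of effective rank at most $r$, the fluctuations have order $\sqrt{rp\log(eLr/p)}$. The penalty dominates once $r$ exceeds a multiple of $p\log(L+1)$.

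\subsection{Attention networks with knowledge}

\begin{proposition}\label{prop:net}
Let $X\in\RR^{d\times n}$ satisfy Assumption~\ref{as:input}, and let $f:\RR^{d\times n}\to\RR^{d\times n}$ be $1$-Lipschitz. Every attention network $F$ with $L$ layers and $p$ adaptive weights satisfies
\begin{equation*}
\EE\|f(X)-F(X)\|_F^2\ \ge\ \cN(f)-C_K\,p\log(L+1).
\end{equation*}
\end{proposition}

\begin{proof}
Replace the adaptive weights in~\eqref{eq:net} by free variables $\theta\in\RR^p$. By induction, $h^{(l)}$ is affine in $X$, with coefficients that are polynomials of degree at most $l$ in $\theta$. For each $X$, the output $F(X)$ is the value of $h^{(L)}$ at some $\theta$. Now apply Proposition~\ref{prop:main}.
\end{proof}

\begin{remark}
Together with~\eqref{eq:my}, this shows how restrictive orthogonal equivariance is. A function that is $1$-Lipschitz in $X$ and orthogonal equivariant with $k$ knowledge vectors has $\cN(f)\le C_Kn(n+k)$. The functions in the next section have nonlinear energy of order $nd$.
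\end{remark}

\section{Permutation equivariance in the embedding space}

In this section $X$ has independent standard Gaussian entries. Let $\sigma:\RR\to\RR$ be $1$-Lipschitz and not affine, and let $f_\sigma$ apply $\sigma$ to every entry. Then $f_\sigma(PXP')=Pf_\sigma(X)P'$ for all permutation matrices $P$ and $P'$. So $f_\sigma$ respects permutations of both the embedding coordinates and the tokens.

For a standard Gaussian variable $t$, write
\begin{equation}\label{eq:sigma}
\sigma(t)=\alpha+\beta t+\eta(t),\qquad \EE\eta(t)=\EE\, t\eta(t)=0,\qquad \kappa=\EE\eta(t)^2>0.
\end{equation}
By independence, each $\eta(X_{ij})$ is orthogonal to all affine functions of $X$. Hence $\cN(f_\sigma)=\kappa nd$. For the ReLU, $\kappa=(\pi-2)/(4\pi)$. By Proposition~\ref{prop:net} and~\eqref{eq:count}, a network with mean squared error at most $(1-\delta)\kappa nd$ must satisfy
\begin{equation}\label{eq:heads}
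L(mn+k)\log(L+1)\ \ge\ \delta\kappa d/C_1 .
\end{equation}
In particular, for fixed $n$, networks of bounded size are asymptotically no better than an affine map as $d\to\infty$.

\begin{remark}
For $L=1$, inequality~\eqref{eq:heads} has the right order in both $d$ and $n\le d$. The top $n\times n$ block of $X$ is almost surely invertible, so one head can produce any prescribed values in $n$ output rows. Thus $\lceil d/n\rceil$ heads represent any measurable function almost surely.
\end{remark}

The logarithm in~\eqref{eq:heads} is also needed, although each weight enters the output only linearly. The following proposition controls about $\nu/\mu$ output entries per adaptive weight, to $\mu$ bits each, using about $2^\nu$ layers.

\begin{proposition}\label{prop:construct}
Let $\nu,\mu,q,b$ be positive integers with $b\le q\lceil\nu2^{\nu-1}/\mu\rceil$. For every measurable $u:\RR^{d\times n}\to[-1,1]^{b\times n}$ there is a function $\hat u$, within $2\pi2^{-\mu}$ of $u$ in every entry and at every input, with the following property. For all $U\in\RR^{d\times d}$, $V\in\RR^{d\times b}$ and $z\in\RR^d$, the map
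\[
X\mapsto UX+V\hat u(X)+z\one^T
\]
is an attention network with $L=2^\nu+2$, $m=2q+1$, $k=1$, hidden dimension $d+2b$, and at most $2^{\nu+1}qn$ adaptive weights.
\end{proposition}

The proof is in Appendix~\ref{app:construct}. Each output entry is stored as the phase of a complex number. A layer turns all the phases in a group through a common angle, some clockwise and some counterclockwise. The directions are read from a coin-weighing matrix.

Combining the two bounds gives the final result, which is proved in Appendix~\ref{app:tight}.

\begin{proposition}\label{prop:tight}
Fix $\sigma$ as above and $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] There is $c=c(\sigma,\varepsilon)>0$ such that, for all $d,n,L$ and all $p\ge nL$, some network $F$ with at most $L$ layers and at most $p$ adaptive weights satisfies
\[
\EE\|f_\sigma(X)-F(X)\|_F^2\le\cN(f_\sigma)-(1-\varepsilon)\kappa\min\{nd,\ c\,p\log(L+1)\}.
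\]
\item[(ii)] The least size of a network with at most $L$ layers and mean squared error at most $\varepsilon\cN(f_\sigma)$ is
\[
\Theta\Big(\frac{d}{\log(\min\{L,d\}+1)}\Big),
\]
with constants that depend only on $\sigma$, $\varepsilon$ and $n$.
\end{enumerate}
\end{proposition}

Part (i) shows that Proposition~\ref{prop:net} is sharp up to its constant whenever there is, on average, at least one adaptive weight per token and layer. Part (ii) shows that depth saves a factor of order $\log d$ and no more.

\section{Practical considerations}

\subsubsection*{Normalization and feed-forward layers}
Definition~\ref{def:net} also covers the other parts of a Transformer. Layer normalization combines fixed affine maps with one scalar factor per token, so it costs $n$ adaptive weights. A feed-forward layer with $w$ neurons is a knowledge term whose weights are the activations, so it costs $wn$. Hence a Transformer with $L$ blocks improves on the best affine map by at most $O(Ln(mn+w)\log(L+1))$, for any $1$-Lipschitz target. For the entrywise ReLU on short sequences, the rate of one head per neuron in~\cite{huben} has the optimal order at bounded depth.

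\subsubsection*{The target and the embedding}
The Lipschitz condition cannot be dropped. For one Gaussian token, $x\mapsto\mathrm{sign}(x_1)x$ uses one adaptive weight and has nonlinear energy $d-2/\pi$.

The input distribution matters as well. Suppose that $X$ has one-hot columns and $f$ is permutation equivariant in the embedding space. Each output column is then constant on the unused coordinates, so it lies in the span of $\one$ and the columns of $X$. For such inputs, one head and one knowledge vector suffice. The gap between the two groups concerns dense embeddings.

\subsubsection*{Restricted weights}
The lower bound applies to softmax, to kernel attention and to every other rule for computing weights. The construction uses signed, discontinuous weights and hidden dimension up to $3d$. It shows that a better lower bound must use some restriction on the model. It does not show that softmax networks achieve the logarithmic saving.

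\section{Summary}
For Lipschitz targets, an adaptive attention weight in a network of depth $L$ removes $O(\log(L+1))$ units of nonlinear energy, and this order is attained. It follows that the representation of Ma and Ying has no analogue of dimension-free size for permutations of the embedding coordinates, even with approximation, extra heads and extra layers.

One limitation is the dependence on the sequence length. Our bounds are sharp in the number of adaptive weights for every $n$, but the deep construction uses diagonal attention matrices. For the number of heads in deep networks, the bounds therefore differ by a factor depending on $n$. When $n$ is of order $d$ or larger, a single dense head already has of order $nd$ weights or more, and the lower bound gives no information.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

We use five published facts. Here $\gamma,\gamma'$ are independent standard Gaussian vectors, $\|\cdot\|_{L^4}$ is the norm of a random variable, and $C$ is an absolute constant that may change from line to line.

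\begin{enumerate}
\item[(F1)] \emph{Two-homogeneous B\'ezout bound}~\cite{morgan}. Consider $a+s$ polynomial equations in $(\theta,z)\in\CC^a\times\CC^s$, each of degree at most $\ell$ in $\theta$ and at most $1$ in $z$. They have at most $\binom{a+s}{a}\ell^a$ isolated solutions.

\item[(F2)] \emph{Chardin's bound}~\cite{chardin}. Let $V$ be an irreducible complex affine variety of dimension $a$. The restrictions to $V$ of the polynomials of degree at most $t$ form a space of dimension at most $\deg(V)\binom{t+a}{a}$.

\item[(F3)] \emph{Sample covariance}~\cite{kl}. If $Y_1,\dots,Y_s$ are independent centered Gaussian vectors with covariance $\Sigma$, then
\[
\EE\Big\|\frac1s\sum_i Y_iY_i^T-\Sigma\Big\|\le C\Big(\sqrt{\frac{\|\Sigma\|\tr\Sigma}{s}}+\frac{\tr\Sigma}{s}\Big).
\]

\item[(F4)] \emph{Maurey--Pisier inequality}~\cite{pisier}. If $\Psi$ is a locally Lipschitz map into a finite-dimensional space, $\Psi(\gamma)$ is integrable, and $\psi$ is convex, then
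\[
\EE\,\psi\big(\Psi(\gamma)-\EE\Psi(\gamma)\big)\le\EE\,\psi\big(\tfrac\pi2\Psi'(\gamma)\gamma'\big).
\]

\item[(F5)] \emph{Dudley's inequality}, combined with Gaussian concentration~\cite{vershynin}. Let $T$ be a finite set of vectors of norm at most $\rho$. Suppose that $T$ is covered by $J(\varepsilon)$ balls of radius $\varepsilon\rho$, for each $0<\varepsilon\le1$. Then
\[
\Big\|\max_{v\in T}|\langle\gamma,v\rangle|\Big\|_{L^4}\le C\rho\Big(1+\int_0^1\sqrt{\log J(\varepsilon)}\,d\varepsilon\Big).
\]
\end{enumerate}

\subsection{Solutions of a parametrized linear system}

\begin{lemma}\label{lem:packing}
Let $p,s,\ell\ge1$. Let $\Gamma(\theta)\in\RR^{s\times s}$ and $w(\theta)\in\RR^s$ be polynomial maps of degree at most $\ell$ in $\theta\in\RR^p$, with $\Gamma(\theta)$ invertible for all real $\theta$. Let $\Phi(\theta,z)$ be a polynomial map into a Euclidean space, of degree at most $\ell$ in $\theta$ and at most $1$ in $z\in\RR^s$. Put
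\[
\varphi(\theta)=\Phi\big(\theta,\Gamma(\theta)^{-1}w(\theta)\big),\qquad P=e\ell(1+s/p).
\]
For $0<\varepsilon\le1$, every $\varepsilon$-separated subset of $\varphi(\RR^p)$ inside the unit ball has at most $(2610P^2\varepsilon^{-4})^p$ elements.
\end{lemma}

\begin{proof}
Extend $\varphi$ to $\mathcal U=\{\theta\in\CC^p:\det\Gamma(\theta)\ne0\}$, and let $V$ be the Zariski closure of its image. Then $V$ is irreducible, of dimension $a\le p$. If $a=0$, then $V$ is a point and there is nothing to prove.

We first bound $\deg V$. The differential of $\varphi$ has rank $a$ at some point of $\mathcal U$. Choose an affine subspace of dimension $a$ through this point, on whose direction space the differential is injective. The restriction of $\varphi$ to this subspace is a dominant map to $V$ between varieties of equal dimension. Its fibers are therefore finite and nonempty over a dense open set $V_0\subset V$.

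A general affine subspace of codimension $a$ meets $V$ in $\deg V$ points, all in $V_0$. Let $\lambda_1=\dots=\lambda_a=0$ be its equations. With $\theta$ restricted to the chosen parameter subspace, consider the system
\[
\Gamma(\theta)z=w(\theta),\qquad \lambda_i(\Phi(\theta,z))=0\quad(1\le i\le a).
\]
Its solutions with $\det\Gamma(\theta)\neq0$ form a finite set with at least $\deg V$ elements. They are isolated, because this condition is open. By (F1),
\[
\deg V\le\binom{a+s}{a}\ell^a\le\binom{p+s}{p}\ell^p\le P^p .
\]

Now let $v_1,\dots,v_J\in\varphi(\RR^p)$ be $\varepsilon$-separated points of the unit ball. Put $u=\lceil144P\varepsilon^{-4}\rceil$ and $t=pu$, and define the symmetric matrix
\[
M_{ij}=\big(1-|v_i-v_j|^2/4\big)^t .
\]
Each column lists the values of a polynomial of degree at most $2t$ at points of $V$. By (F2),
\[
\rank M\le P^p\binom{2t+p}{p}\le\big(eP(2u+1)\big)^p\le(9Pu)^p .
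\]
The diagonal entries of $M$ equal $1$, and the others lie in $[0,e^{-t\varepsilon^2/4}]$. Cauchy--Schwarz for the eigenvalues gives
\[
J^2=(\tr M)^2\le\rank(M)\,\|M\|_F^2\le(9Pu)^pJ+\big(9Pu\,e^{-u\varepsilon^2/2}\big)^pJ^2 .
\]
Since $e^{u\varepsilon^2/2}\ge u^2\varepsilon^4/8\ge18Pu$, the last term is at most $J^2/2$. Thus $J\le2(9Pu)^p$, and $u\le145P\varepsilon^{-4}$ finishes the proof.
\end{proof}

\subsection{A covering estimate without the ambient dimension}

For $W\in\RR^{D\times N}$, define
\[
R=(I+WW^T)^{-1},\qquad A=W^TRW,\qquad B=RW,\qquad A'=I-R,\qquad \tau=\tr A .
\]
If the singular values of $W$ are $s_i$, then $A$ and $A'$ have the same nonzero eigenvalues $s_i^2/(1+s_i^2)$. In particular $\tr A'=\tau$. We call $\tau$ the effective rank. Replacing $W$ by $W^T$ replaces $(A,B)$ by $(A',B^T)$ and preserves $\tau$.

Put $G=R^{1/2}W$, and let $U$ be the linear map $v\mapsto(W^TR^{1/2}v,\,R^{1/2}v)$. Then $\|G\|\le1$ and $\|G\|_F^2=\tau$. Also $U^TU=R^{1/2}(WW^T+I)R^{1/2}=I$, so
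\begin{equation}\label{eq:iso}
(Ax,Bx)=UGx,\qquad |(Ax,Bx)|^2=x^TAx .
\end{equation}
A subscript $\theta$ means that these objects are formed from $W(\theta)$.

\begin{lemma}\label{lem:entropy}
Let $W:\RR^p\to\RR^{D\times N}$ be polynomial of degree at most $L$, with $p,L\ge1$. Fix $x\in\RR^N$, $r\ge p$, $\rho>0$ and $0<\varepsilon\le1$. If the set
\[
\{(A_\theta x,B_\theta x):\ \tau_\theta\le r,\ x^TA_\theta x\le\rho^2\}
\]
contains $J$ points that are $\varepsilon\rho$-separated, then $\log J\le Cp\log\big(eLr/(p\varepsilon)\big)$.
\end{lemma}

\begin{proof}
Let $\Omega\in\RR^{N\times s}$ have independent centered Gaussian entries of variance $1/s$, where $s=\lceil C_0r/\varepsilon^2\rceil$ and $C_0$ is a large absolute constant. For $W=W(\theta)$, put
\[
\tilde R=(I+W\Omega\Omega^TW^T)^{-1},\qquad \varphi(\theta)=(W^T\tilde RWx,\ \tilde RWx),\qquad E=G(\Omega\Omega^T-I)G^T .
\]
We have $\tilde R^{-1}=R^{-1/2}(I+E)R^{-1/2}$, and hence
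\[
\varphi(\theta)=U(I+E)^{-1}Gx .
\]

Choose a parameter $\theta$ for each of the $J$ points. Apply (F3) with $\Sigma=GG^T$, followed by Markov's inequality. If $C_0$ is large enough, each chosen parameter satisfies $\|E\|\le\varepsilon/5$ with probability at least $1/2$. On this event, \eqref{eq:iso} gives
\[
|\varphi(\theta)-(A_\theta x,B_\theta x)|\le\frac{\|E\|}{1-\|E\|}\,|Gx|\le\frac{\varepsilon\rho}{4}.
\]
Fix an $\Omega$ for which this holds for at least $J/2$ of the parameters. The corresponding points $\varphi(\theta)/(2\rho)$ lie in the unit ball and are $\varepsilon/4$-separated.

By the Woodbury identity, $\tilde RWx=Wx-W\Omega z$, where $z\in\RR^s$ solves
\[
(I+\Omega^TW^TW\Omega)\,z=\Omega^TW^TWx .
\]
The matrix on the left is positive definite for real $\theta$. So $\varphi/(2\rho)$ has the form in Lemma~\ref{lem:packing}, with $\ell=2L$ and $P\le CLr/(p\varepsilon^2)$. That lemma gives the claim.
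\end{proof}

\subsection{Reduction to a quadratic form}

We now prove Proposition~\ref{prop:main}. The case $p=0$ follows from the definition of $\cN(f)$, so let $p\ge1$. From here on, $C$ may depend on $K$.

Regard $x$ as a $K$-Lipschitz function of $\gamma$. By the Gaussian Poincar\'e inequality, a $\lambda$-Lipschitz vector function of $\gamma$ has covariance at most $\lambda^2I$. In particular $K\ge1$, and $W_0=\EE f(x)x^T$ satisfies $\|W_0\|\le K$ by Cauchy--Schwarz. Put
\[
y=f(x)-\EE f(x)-W_0x .
\]
Then $\EE y=0$, $\EE yx^T=0$ and $\EE|y|^2=\cN(f)$. Moreover, $y$ is a $(K+K^2)$-Lipschitz function of $\gamma$.

To remove the bias, append an independent standard Gaussian coordinate $x_0$ to $x$, and a variable $\theta_0$ to $\theta$. The enlarged input still satisfies Assumption~\ref{as:input} and is uncorrelated with $y$. Consider the family of linear maps
\[
\big[\,W(\theta)-W_0,\ \ \theta_0\,(b(\theta)-\EE f(x))\,\big].
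\]
It has $p+1$ parameters and degree at most $L+1$. At $\theta_0=1/x_0$, its residual against $y$ is $f(x)-W(\theta)x-b(\theta)$. Finally, divide both $y$ and this family by $2(K+K^2)$.

After renaming, it suffices to prove
\begin{equation}\label{eq:goal}
\EE\sup_\theta\big(|y|^2-|y-W(\theta)x|^2\big)\le Cp\log(eL)
\end{equation}
when $W$ has $p$ parameters and degree at most $L$, the pair $\xi=(x,y)$ is a $2K$-Lipschitz function of $\gamma$, and
\[
\EE xx^T=I,\qquad\EE yx^T=0,\qquad\EE yy^T\preceq I/4 .
\]

Since $R_\theta\preceq I$, the expression inside the supremum is at most
\[
Q_\theta:=|y|^2-(y-W(\theta)x)^TR_\theta(y-W(\theta)x)=y^TA'_\theta y+2y^TB_\theta x-x^TA_\theta x .
\]
We also define
\[
v_\theta=(A_\theta x,\ B_\theta x,\ A'_\theta y,\ B_\theta^Ty),\qquad S_\theta=x^TA_\theta x+y^TA'_\theta y .
\]
Applying~\eqref{eq:iso} to $W$ and to $W^T$ gives $S_\theta=|v_\theta|^2$. The covariance conditions give
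\begin{equation}\label{eq:means}
\EE Q_\theta\le-\tfrac34\tau_\theta,\qquad\EE S_\theta\le\tfrac54\tau_\theta .
\end{equation}
Both forms are continuous in $\theta$ and bounded in absolute value by $2|\xi|^2$. By monotone convergence, it is enough to bound $\EE\max_{\theta\in\Theta}Q_\theta$ uniformly over finite sets $\Theta\subset\RR^p$.

\subsection{Fluctuations at a given effective rank}

Fix a finite set $\Theta$. For $r\ge p$, let $\Theta_r=\{\theta\in\Theta:\tau_\theta\le r\}$ and $\Lambda(r)=p\log(eLr/p)$. Define
\[
\rho_r=\max_{\Theta_r}|v_\theta|,\qquad
\Delta_r=\max_{\Theta_r}|Q_\theta-\EE Q_\theta|,\qquad
\Delta'_r=\max_{\Theta_r}|S_\theta-\EE S_\theta|,
\]
where an empty maximum is zero. The gradients of the two forms with respect to $\xi$ are
\[
\nabla Q_\theta=2(B_\theta^Ty-A_\theta x,\ B_\theta x+A'_\theta y),\qquad
\nabla S_\theta=2(A_\theta x,\ A'_\theta y).
\]
Each is the image of $v_\theta$ under a linear map of norm at most $2\sqrt2$ that does not depend on $\theta$.

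Apply (F4) to $\Psi=(Q_\theta)_{\theta\in\Theta_r}$, with $\psi$ the fourth power of the maximum norm. This gives
\[
\EE\Delta_r^4\le\Big(\frac\pi2\Big)^4\,\EE\max_{\Theta_r}\big|\langle\gamma',\,\xi'(\gamma)^T\nabla Q_\theta\rangle\big|^4 .
\]
Condition on $\gamma$. The vectors paired with $\gamma'$ are then the images of the $v_\theta$ under a single linear map of norm at most $4\sqrt2K$. Apply Lemma~\ref{lem:entropy} to $(W,x)$ and to $(W^T,y)$, and recall that a maximal separated set is a net. It follows that $\{v_\theta:\theta\in\Theta_r\}$ is covered by
\[
\exp\big(C\Lambda(r)+Cp\log(1/\varepsilon)\big)
\]
balls of radius $\varepsilon\rho_r$, for every $0<\varepsilon\le1$. By (F5), the conditional $L^4$ norm of the maximum is at most $C\rho_r\sqrt{\Lambda(r)}$. The same argument applies to $S_\theta$. Therefore
\begin{equation}\label{eq:fluct}
\|\Delta_r\|_{L^4}+\|\Delta'_r\|_{L^4}\le C\sqrt{\Lambda(r)}\,\|\rho_r\|_{L^4}.
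\end{equation}

By~\eqref{eq:means}, we have $\rho_r^2=\max_{\Theta_r}S_\theta\le\frac54r+\Delta'_r$. Taking $L^2$ norms and using~\eqref{eq:fluct},
\[
\|\rho_r\|_{L^4}^2\le\tfrac54r+C\sqrt{\Lambda(r)}\,\|\rho_r\|_{L^4}.
\]
This norm is finite because $\rho_r\le|\xi|$. Hence $\|\rho_r\|_{L^4}\le C(\sqrt r+\sqrt{\Lambda(r)})$, and
\begin{equation}\label{eq:local}
\|\Delta_r\|_{L^4}\le C\big(\sqrt{r\Lambda(r)}+\Lambda(r)\big).
\end{equation}

\subsection{Summing over effective ranks}

Let $r_0=p\log(eL)$ and $r_j=2^jr_0$ for $j\ge0$. Then
\[
\Lambda(r_j)=p\log\big(2^jeL\log(eL)\big)\le(j+2)r_0\le2r_j .
\]
So~\eqref{eq:local} gives $\EE\Delta_{r_j}^4\le C(j+2)^2r_0^2r_j^2$.

If $\tau_\theta\le r_0$, then $Q_\theta\le\Delta_{r_0}$ by~\eqref{eq:means}. If $r_{j-1}<\tau_\theta\le r_j$, then $Q_\theta\le\Delta_{r_j}-\frac38r_j$. Using $(a-t)_+\le a^4/t^3$ for $a\ge0$ and $t>0$, we obtain
\[
\EE\max_\Theta Q_\theta
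\le\EE\Delta_{r_0}+\sum_{j\ge1}\frac{\EE\Delta_{r_j}^4}{(3r_j/8)^3}
\le Cr_0\Big(1+\sum_{j\ge1}\frac{(j+2)^2}{2^j}\Big)\le Cr_0 .
\]
This proves~\eqref{eq:goal}, and with it Proposition~\ref{prop:main}. \qed

\section{Proof of Proposition~\ref{prop:construct}}\label{app:construct}

The matrix in the next lemma comes from coin weighing~\cite{lindstrom,cantor,bshouty}. We need its action modulo $1$, so we include the argument.

\begin{lemma}\label{lem:phase}
There is a matrix $M$ with entries $\pm1$, with $2^\nu$ columns and at least $\nu2^{\nu-1}/\mu$ rows, that has the following property. For every real vector $a$ indexed by the rows, there is $\phi\in\RR^{2^\nu}$ such that each entry of $M\phi-a$ is within $2^{-\mu}$ of an integer. The vector $\phi$ can be chosen as a measurable function of $a$.
\end{lemma}

\begin{proof}
Index the columns by $\omega\in\{-1,1\}^\nu$, and let $\chi_S(\omega)=\prod_{i\in S}\omega_i$. Index the rows by pairs $(S,j)$, where $S\subset\{1,\dots,\nu\}$ is nonempty and $j$ is an integer with $0\le\mu j\le|S|-1$. The number of rows is $\sum_S\lceil|S|/\mu\rceil\ge\nu2^{\nu-1}/\mu$.

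There are $2^{|S|-1}$ sign patterns on $S$ with product $1$. For the row $(S,j)$, choose $2^{\mu j}$ of them. Put $+1$ in the columns whose restriction to $S$ is a chosen pattern, and $-1$ in the others. This row is orthogonal to $\chi_T$ unless $T\subset S$, and its inner product with $\chi_S$ is $2^{\mu j}2^{\nu-|S|+1}$. Hence, for $\phi=\sum_{S\ne\emptyset}t_S2^{|S|-\nu-1}\chi_S$,
\[
(M\phi)_{S,j}=2^{\mu j}t_S+\ell_{S,j},
\]
where $\ell_{S,j}$ depends only on the $t_T$ with $T\subsetneq S$.

Choose the $t_S$ in order of increasing $|S|$. Let $c_j\in[0,1)$ be the fractional part of $a_{S,j}-\ell_{S,j}$, and set
\[
t_S=\sum_j\lfloor2^\mu c_j\rfloor\,2^{-\mu(j+1)} .
\]
In base $2^\mu$, the fractional part of $2^{\mu j}t_S$ has the same first digit as $c_j$. So the two differ by less than $2^{-\mu}$.
\end{proof}

We now build the network. A hidden token has the form $(x,\zeta)\in\RR^d\times\CC^b$, where $\CC$ is identified with $\RR^2$. Split the $b$ complex coordinates into at most $q$ groups, and assign distinct rows of $M$ to the coordinates within each group. The assumption on $b$ makes this possible. Write $M_{j\omega}$ for the entries of the row assigned to coordinate $j$.

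For each group and each token $t$, apply Lemma~\ref{lem:phase} to the numbers $\arccos(u_{jt}(X))/(2\pi)$, with zeros for the unused rows. This gives one angle $\phi_\omega(X)$ for each column $\omega$, depending on the group and the token.

The first layer copies $x$ and sets $\zeta=\one$. It uses one head and one knowledge vector, with constant weights.

Next comes one layer for each column $\omega$. One head with $g=I$ copies $x$, and each group has two more heads. The first has as its value matrix the projection onto the group, and its weight matrix is diagonal with entries $\cos(2\pi\phi_\omega)$. The value matrix of the second multiplies coordinate $j$ of the group by $\mathrm{i}M_{j\omega}$ and vanishes outside the group. Its weight matrix is diagonal with entries $\sin(2\pi\phi_\omega)$. Since $M_{j\omega}=\pm1$, the layer multiplies $\zeta_j$ by $\exp(2\pi\mathrm{i}M_{j\omega}\phi_\omega)$.

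After these $2^\nu$ layers, $\zeta_j=\exp(2\pi\mathrm{i}(M\phi)_j)$. Let $\hat u_{jt}(X)$ be the real part of $\zeta_j$ in token $t$. By Lemma~\ref{lem:phase}, it is within $2\pi2^{-\mu}$ of $u_{jt}(X)$. A last layer with constant weights outputs $UX+V\hat u(X)+z\one^T$.

Each rotation layer has at most $2qn$ adaptive weights, which gives the stated count. Every hidden state contains a copy of $X$, so the weights of each layer are also functions of that layer's own input. \qed

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Let $\eta_T$ be the function $\eta$ of~\eqref{eq:sigma}, with its values clipped to $[-T,T]$. Choose $T>0$ and then an integer $\mu\ge1$, depending only on $\sigma$ and $\varepsilon$, such that
\[
\big(\EE(\eta(t)-\eta_T(t))^2\big)^{1/2}\le\tfrac12\sqrt{\varepsilon\kappa},\qquad 2\pi T2^{-\mu}\le\tfrac12\sqrt{\varepsilon\kappa}.
\]
Let $b\le d$ be admissible in Proposition~\ref{prop:construct}. Take $u$ to be $\eta_T/T$ applied to the first $b$ rows of $X$. Take $U=\beta I$ and $z=\alpha\one$, and let $V$ be $T$ times the inclusion of the first $b$ coordinates. Each entry in the first $b$ output rows has mean squared error at most $\varepsilon\kappa$, and every other entry has mean squared error $\kappa$. Thus
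\begin{equation}\label{eq:rows}
\EE\|f_\sigma(X)-F(X)\|_F^2\le\kappa nd-(1-\varepsilon)\kappa nb .
\end{equation}

\paragraph{Part (i).}
Suppose $L\ge4$, and let $\nu\ge1$ be the largest integer with $2^{\nu+1}\le L$. Then $2^\nu+2\le L$ and $\log(L+1)\le3\nu$. Put $q=\lfloor p/(2^{\nu+1}n)\rfloor$. Since $p\ge nL$, we have $q\ge1$, and so $q\ge p/(2^{\nu+2}n)$. The network has at most $p$ adaptive weights, and we may take
\[
b=\min\{d,\ q\lceil\nu2^{\nu-1}/\mu\rceil\}\ \ge\ \min\Big\{d,\ \frac{p\log(L+1)}{24\mu n}\Big\}.
\]
The claim follows from~\eqref{eq:rows}.

If $L\le3$, use one layer and put $b=\min\{d,\lfloor p/n\rfloor\}$. Produce $\beta X+\alpha\one\one^T$ with constant weights. Add the first $b$ coordinate vectors as knowledge, with weights $\eta(X_{jt})$. The first $b$ rows are then exact, and $nb\ge\min\{nd,p/2\}$. This gives the claim.

\paragraph{Part (ii).}
Put $\lambda=\log(\min\{L,d\}+1)$. For the lower bound, consider a network with $L'\le L$ layers, size $s=L'(m+k)$ and the required error. It is not the zero network, so $L'\le s$. If $s\ge d$, we are done because $\lambda\ge\log2$. Otherwise $L'\le\min\{L,d\}$, and~\eqref{eq:heads} with $\delta=1-\varepsilon$ gives
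\[
ns\lambda\ \ge\ L'(mn+k)\log(L'+1)\ \ge\ (1-\varepsilon)\kappa d/C_1 .
\]

For the upper bound, let $L_0=\min\{L,\lfloor d/\log(d+1)\rfloor\}$. If $L_0\le3$, then $\lambda$ is bounded by an absolute constant, and one layer with $Z=I_d$ represents $f_\sigma$ exactly with size $d$.

Otherwise let $\nu$ be the largest integer with $2^{\nu+1}\le L_0$, and take $q=\lceil\mu d/(\nu2^{\nu-1})\rceil$ and $b=d$. By~\eqref{eq:rows}, the error is at most $\varepsilon\kappa nd$. The size is
\[
(2^\nu+2)(2q+2)\le2^{\nu+3}q\le4L_0+16\mu d/\nu .
\]
Here $L_0\le d/\lambda$, and $3\nu\ge\log(L_0+1)\ge c_0\lambda$ for an absolute constant $c_0>0$. The size is therefore $O(\mu d/\lambda)$. \qed

\end{document}
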